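# The Empirical Distribution Of Canonical Correlation Coefficients Under Independence Of Low-Dimensional Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbf X$ be $p\times n$ and $\mathbf Y$ be $q\times n$, each with i.i.d. real entries of mean zero and variance one, where $p\le q$, $p/n\to c_1$, $q/n\to c_2$ and $c_1,c_2\in(0,1)$. Yang and Pan (2012) showed that the canonical correlation coefficients follow Wachter's law when $\mathbf X$ and $\mathbf Y$ are independent. This paper determines how far that hypothesis can be reduced to independence of linear combinations of rows. Two combinations suffice: if every pair of combinations of rows of $\mathbf X$ is independent of every such pair from $\mathbf Y$, then Wachter's law holds almost surely. One combination does not suffice. For Gaussian entries and $c_1+c_2<1$, the nonrandom limits that can then occur are exactly the solutions of an explicit entropy inequality, and they include a point mass. In the same Gaussian setting, the two-dimensional condition tolerates a total variation error that decays faster than every power of $n$, and examples show that no fixed power is enough.

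**Keywords:** Canonical correlation coefficients; Empirical spectral distribution; Limited independence; Logarithmic potential; Wachter's law.

# 1 Introduction

Canonical correlation analysis (CCA) compares two sets of variables through their linear combinations. Arrange $n$ observations of the two sets in a $p\times n$ matrix $\mathbf X$ and a $q\times n$ matrix $\mathbf Y$, where $p\le q$, and put

$$\mathbf S_x=\tfrac1n\mathbf X\mathbf X^T,\qquad \mathbf S_y=\tfrac1n\mathbf Y\mathbf Y^T,\qquad \mathbf S_{xy}=\tfrac1n\mathbf X\mathbf Y^T .$$

The squared canonical correlation coefficients $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $\mathbf S_x^{-1}\mathbf S_{xy}\mathbf S_y^{-1}\mathbf S_{xy}^T$, with Moore–Penrose inverses. Their empirical distribution is $\mu_n=p^{-1}\sum_i\delta_{\lambda_i}$. We assume throughout:

(a) the entries of $\mathbf X$ are i.i.d., with a fixed real law of mean $0$ and variance $1$;

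(b) the same holds for $\mathbf Y$, possibly with another law;

(c) $p/n\to c_1$ and $q/n\to c_2$, where $0<c_1\le c_2<1$.

Wachter's law $\mu_W$ has density

$$\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi c_1x(1-x)}\ \text{ on }[\lambda_-,\lambda_+],\qquad \lambda_\pm=\Big(\sqrt{c_2(1-c_1)}\pm\sqrt{c_1(1-c_2)}\Big)^2,$$

and mass $\max(0,1-(1-c_2)/c_1)$ at $1$. Wachter (1980) found it as the limit of $\mu_n$ for independent Gaussian matrices. Yang and Pan (2012) proved that $\mu_n\to\mu_W$ almost surely under (a)–(c) and independence of $\mathbf X$ and $\mathbf Y$.

Later work gives local laws for independent matrices (F. Yang, 2020), and treats dependence produced by a population correlation (Bao, Hu, Pan and Zhou, 2019; Zhang, 2023). Bykhovskaya and Gorin (2024) survey the subject. Kunisky (2023) derives Wachter's law for general random projections from conditions on traces of their alternating products. For covariance matrices, Yaskov (2015) and Bryson, Vershynin and Zhao (2020) relax independence within an observation, while keeping the observations independent.

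Here we keep (a)–(c) and ask how much independence between the two matrices is needed. Since CCA works with linear combinations, we measure dependence by

$$\Delta_{k,l}=\sup_{\mathbf A,\mathbf B}\ d_{TV}\big(\mathcal L(\mathbf A\mathbf X,\mathbf B\mathbf Y),\ \mathcal L(\mathbf A\mathbf X)\otimes\mathcal L(\mathbf B\mathbf Y)\big),\tag{1.1}$$

where $\mathbf A$ and $\mathbf B$ range over nonrandom $k\times p$ and $l\times q$ matrices. Yang and Pan assume $\Delta_{p,q}=0$. The condition $\Delta_{k,q}=0$ says that any $k$ combinations of rows of $\mathbf X$ are jointly independent of the whole of $\mathbf Y$.

**Theorem 1.** *Assume (a)–(c) and $\Delta_{2,2}=0$ for all $n$. Then $\mu_n\to\mu_W$ weakly, almost surely.*

The next two theorems give the limits of this improvement. Call $(\mathbf X,\mathbf Y)$ a *Gaussian coupling* if each matrix has i.i.d. $N(0,1)$ entries; the joint law is arbitrary. Write

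$$d(c,t)=c\log\frac ct+(1-c)\log\frac{1-c}{1-t}.$$

**Theorem 2.** *Assume (c) with $c_1+c_2<1$. For a probability measure $\mu$ on $[0,1]$, the following are equivalent.*

*(i) There are Gaussian couplings with $\Delta_{1,1}=0$ and $\mu_n\to\mu$ in probability.*

*(ii) There are Gaussian couplings with $\Delta_{1,q}=\Delta_{p,1}=0$ and $\mu_n\to\mu$ in probability.*

*(iii) Every continuous $h>0$ on the support of $\mu$ with $\int h\,d\mu=1$ satisfies*

$$d\Big(c_2,\int xh(x)\,d\mu(x)\Big)\le-c_1\int\log h\,d\mu.\tag{1.2}$$

**Theorem 3.** *Assume (c).*

*(i) If Gaussian couplings satisfy $\Delta_{2,2}=O(n^{-D})$ for every $D$, then $\mu_n\to\mu_W$ in probability.*

*(ii) Let $c_1+c_2<1$ and let $m\ge2$ be an integer. There are Gaussian couplings for which, for all large $n$, the $\lambda_i$ take at most $m+2$ distinct values, although*

$$\Delta_{k,q}+\Delta_{p,k}=O\big(n^{-(m-1)/2+\varepsilon}\big)\quad\text{for every fixed }k\text{ and }\varepsilon>0 .$$

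*In particular, the Kolmogorov distance from $\mu_n$ to $\mu_W$ is then at least $1/(2m+4)$.*

**Remark 1.** The point mass $\delta_{c_2}$ satisfies (1.2). Hence, for Gaussian couplings with $c_1+c_2<1$, the condition $\Delta_{k,l}=0$ forces Wachter's law if and only if $\min(k,l)\ge2$. Likewise, a bound $\Delta_{2,2}\le\delta_n$ forces it if and only if $\delta_n=O(n^{-D})$ for every $D$. For necessity, use Theorem 3(ii) along a subsequence with $\delta_n\ge n^{-D}$, and independent matrices elsewhere.

**Remark 2.** The hypothesis of Theorem 1 allows $\mathbf X$ to be a function of $\mathbf Y$. Cut a Gaussian $\mathbf Y$ into disjoint $3\times3$ blocks and record the signs of their determinants. Given a $2\times q$ matrix $\mathbf B$ and a block, choose a unit vector $\mathbf w$ supported on the rows of that block with $\mathbf B\mathbf w=0$. Apply $\mathbf I-2\mathbf w\mathbf w^T$ to the three columns that meet the block. This preserves $\mathbf B\mathbf Y$ and the law of $\mathbf Y$, and reverses exactly one sign. So the signs are i.i.d., uniform and independent of $\mathbf B\mathbf Y$. If $c_1<c_2/9$, there are enough of them to fill $\mathbf X$, and then $\Delta_{p,2}=0$.

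There are also cases in which $\Delta_{1,1}=0$ already implies independence. One is when the $n$ pairs of columns are independent, by the Cramér–Wold theorem. Another is when both entry laws are discrete, since a generic combination of rows then determines the matrix. Thus the examples must link different observations, and Theorem 2 cannot hold for all entry laws.

The proofs run as follows. The dependent pair has no useful martingale structure, and no concentration is assumed for it. Instead, a Gaussian integral shows that the expected reciprocal modulus of a certain characteristic polynomial depends only on two-dimensional projections. This gives an inequality between logarithmic potentials, which Harnack's inequality turns into equality. One-dimensional projections constrain a single random average of the $\lambda_i$, and its large deviations lead to (1.2).

The Gaussian integral is familiar from the replica method (Edwards and Jones, 1976). The perturbation by $t\mathbf I$ follows Yang and Pan (2012), and related block matrices appear in F. Yang (2020) and Zhang (2023). The large deviations are those behind rank-one spherical integrals (Guionnet and Maïda, 2005), and the duality in Section 3.3 appears in Honda and Takemura (2010). Spectra that small compressions cannot distinguish also underlie sketching lower bounds (Li, Nguyen and Woodruff, 2014).

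# 2 Proof of Theorem 1

The proof has four steps. A superscript $0$ refers to an independent pair $(\mathbf X^0,\mathbf Y^0)$ with the same marginals as $(\mathbf X,\mathbf Y)$. The letter $M$ denotes constants independent of $n$, and $L$ is the Lévy distance.

## 2.1 Step 1: Introducing a block matrix

Let $N=p+q$. For $b\in[0,1)$ put

$$\mathbf K=\mathbf K_b=\begin{pmatrix}\mathbf S_x&b\,\mathbf S_{xy}\\ b\,\mathbf S_{xy}^T&\mathbf S_y\end{pmatrix}.$$

For $\mathbf w=(\mathbf a,\mathbf c)\in\mathbb R^p\times\mathbb R^q$,

$$n\,\mathbf w^T\mathbf K\mathbf w=|\mathbf X^T\mathbf a|^2+2b\langle\mathbf X^T\mathbf a,\mathbf Y^T\mathbf c\rangle+|\mathbf Y^T\mathbf c|^2\ge0.\tag{2.1}$$

Let $\nu_n=\nu_{n,b}$ be the empirical spectral distribution (ESD) of $\mathbf K$, and let $\bar\nu_n=E\nu_n^0$. Steps 2 and 3 will show that

$$L(\nu_{n,b},\bar\nu_{n,b})\to0\quad\text{a.s., for each }b\in[0,1).\tag{2.2}$$

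Call a sequence of probability measures $\alpha_n$ on $[0,\infty)$ *tame* if

$$\limsup_n\int\log(1+x/y)\,d\alpha_n(x)\le 1/y\quad\text{for every integer }y\ge1.\tag{2.3}$$

The sequence $\bar\nu_n$ is tame, because its members have mean $1$. The sequence $\nu_n$ is almost surely tame under any coupling. Indeed, Hadamard's inequality gives $\det(\mathbf I+\mathbf K/y)\le\prod_i(1+K_{ii}/y)$. The rows of $\mathbf X$ are independent, so the product over $i\le p$ has mean at most $e^{p/y}$. By Markov's inequality and the Borel–Cantelli lemma, it is eventually at most $n^2e^{p/y}$. The same argument applies to $i>p$.

For $z\notin[0,\infty)$ define

$$U_\alpha(z)=\int\log|x-z|\,d\alpha(x),\qquad f_{z,y}(x)=\log|x-z|-\log(1+x/y).$$

The function $f_{z,y}$ is continuous on $[0,\infty)$ and has a finite limit at infinity. A tame sequence is tight. If it converges to $\alpha$ along a subsequence, then along that subsequence

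$$U_{\alpha_n}(z)\to U_\alpha(z),\qquad\text{and}\qquad\int\log(1+x/y)\,d\alpha\le1/y.\tag{2.4}$$

The second statement follows from Fatou's lemma. For the first, integrate $f_{z,y}$ and let $y\to\infty$.

## 2.2 Step 2: Concentration for the independent pair

We prove that, for $v=\Im z>0$,

$$E|\det(\mathbf K^0-z)|^{-1}\le\exp\big(-NU_{\bar\nu_n}(z)+o(n)\big).\tag{2.5}$$

With $\mathbf x_j,\mathbf y_j$ the columns of $\mathbf X^0,\mathbf Y^0$, write

$$\mathbf K^0=\sum_{j=1}^n\mathbf R_j\mathbf R_j^T,\qquad \mathbf R_j=\frac1{\sqrt n}\begin{pmatrix}\mathbf x_j&0\\0&\mathbf y_j\end{pmatrix}\begin{pmatrix}1&b\\b&1\end{pmatrix}^{1/2}.$$

Fix $j$. Let $\mathbf G=(\mathbf K^0-z)^{-1}$, $\mathbf G_j=(\mathbf K^0-\mathbf R_j\mathbf R_j^T-z)^{-1}$, and $\mathbf Q_r=\mathbf R_j^T\mathbf G_j^{\,r}\mathbf R_j$ for $r=1,2$. The resolvent identity gives

$$\operatorname{tr}\mathbf G-\operatorname{tr}\mathbf G_j=-\operatorname{tr}\big[(\mathbf I+\mathbf Q_1)^{-1}\mathbf Q_2\big],\qquad(\mathbf I+\mathbf Q_1)^{-1}=\mathbf I-\mathbf R_j^T\mathbf G\mathbf R_j .$$

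Since $\mathbf R_j\mathbf R_j^T\le\mathbf K^0$, we have $\|\mathbf R_j^T\mathbf G\mathbf R_j\|\le\|\mathbf K^0\mathbf G\|\le1+|z|/v$. Thus $\|(\mathbf I+\mathbf Q_1)^{-1}\|\le M$.

Let a prime indicate that $\mathbf R_j$ has been replaced by an independent copy, and set $Z=|\operatorname{tr}\mathbf G-\operatorname{tr}\mathbf G'|$. Lemma 3 in the Appendix and the identities above give

$$Z\le4/v,\qquad Z\le M\big(\|\mathbf Q_1-\mathbf Q_1'\|\,\|\mathbf Q_2\|+\|\mathbf Q_2-\mathbf Q_2'\|\big).$$

Condition on the other columns. Then $E\|\mathbf Q_2\|\le M$, and Lemma 4 gives $E\|\mathbf Q_r-\mathbf Q_r'\|\le\eta_n$ for a nonrandom sequence $\eta_n\to0$. By the Cauchy–Schwarz inequality, $EZ^2\le M\,EZ^{1/2}\le M\eta_n^{1/2}$.

Let $E_j$ denote expectation given the first $j$ columns, and put $D_j=(E_j-E_{j-1})\operatorname{tr}\mathbf G=E_j(\operatorname{tr}\mathbf G-\operatorname{tr}\mathbf G')$. Then $|D_j|\le4/v$ and $E_{j-1}|D_j|^2\le M\eta_n^{1/2}$. For fixed real $\theta$,

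$$E_{j-1}e^{\theta\Re D_j}\le1+M\theta^2e^{4|\theta|/v}\eta_n^{1/2}.$$

Hence $E\exp(\theta\sum_j\Re D_j)\le e^{o(n)}$ for every fixed $\theta$, and likewise for imaginary parts. Markov's inequality, with $|\theta|$ arbitrarily large, gives

$$\frac1n\log P\Big(\Big|\int f\,d(\nu_n^0-\bar\nu_n)\Big|>\varepsilon\Big)\to-\infty\quad\text{for all }\varepsilon>0\tag{2.6}$$

when $f(x)=(x-z)^{-1}$ and $z\notin\mathbb R$. These functions span a dense subspace of $C_0(\mathbb R)$, so (2.6) also holds for $f_{z,y}$. Because $f_{z,y}$ is bounded,

$$E|\det(\mathbf K^0-z)|^{-1}\le E\exp\Big(-N\int f_{z,y}\,d\nu_n^0\Big)\le\exp\Big(-N\int f_{z,y}\,d\bar\nu_n+o(n)\Big).$$

The last integral is at least $U_{\bar\nu_n}(z)-1/y$. Letting $y\to\infty$ proves (2.5).

## 2.3 Step 3: From the independent pair to the dependent pair

Diagonalizing $\mathbf K$ and evaluating one-dimensional Gaussian integrals gives

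$$|\det(\mathbf K-z)|^{-1}=\pi^{-N}\iint_{\mathbb R^N\times\mathbb R^N}e^{-i\mathbf w_1^T(\mathbf K-z)\mathbf w_1+i\mathbf w_2^T(\mathbf K-\bar z)\mathbf w_2}\,d\mathbf w_1\,d\mathbf w_2 .$$

The integrand has modulus $e^{-v(|\mathbf w_1|^2+|\mathbf w_2|^2)}$. By (2.1), it involves only two combinations of rows of $\mathbf X$ and two of $\mathbf Y$. Fubini's theorem and $\Delta_{2,2}=0$ therefore yield

$$E|\det(\mathbf K-z)|^{-1}=E|\det(\mathbf K^0-z)|^{-1}.$$

By (2.5), Markov's inequality and the Borel–Cantelli lemma, almost surely

$$\liminf_n\big(U_{\nu_n}(z)-U_{\bar\nu_n}(z)\big)\ge0\tag{2.7}$$

for all $z$ in a countable dense subset of the upper half-plane.

Fix an outcome for which (2.7) holds and $\nu_n$ is tame. Take any subsequence along which $\nu_n\to\nu$ and $\bar\nu_n\to\bar\nu$. The function $u=U_\nu-U_{\bar\nu}$ is harmonic on $\mathbb C\setminus[0,\infty)$. It is nonnegative there, by (2.4), (2.7), continuity and conjugation symmetry. For integers $y\ge1$,

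$$u(-y)=\int\log(1+x/y)\,d(\nu-\bar\nu)\le1/y .$$

The function $\zeta\mapsto u(-\zeta^2)$ is nonnegative and harmonic on the right half-plane. Harnack's inequality gives $u(-y)\ge u(-1)/\sqrt y$. Letting $y\to\infty$ shows that $u(-1)=0$, so $u\equiv0$ by the minimum principle. Differentiating, $\nu$ and $\bar\nu$ have the same Stieltjes transform and are equal. This proves (2.2).

## 2.4 Step 4: Returning to the canonical correlation coefficients

This step uses only (a)–(c) and (2.2) for rational $b$, and it is valid along any subsequence. Note that (2.2) also holds for the independent pair.

For $t\ge0$ put

$$\mathbf F_{tx}=n^{-1/2}(\mathbf S_x+t)^{-1/2}\mathbf X,\qquad\mathbf F_{ty}=n^{-1/2}(\mathbf S_y+t)^{-1/2}\mathbf Y,\qquad\mathbf C_t=\mathbf F_{tx}\mathbf F_{ty}^T .$$

All three matrices are contractions. Let $\mu_{n,t}$ be the ESD of $\mathbf C_t\mathbf C_t^T$, so that $\mu_{n,0}=\mu_n$. For $t>0$, Schur's determinant formula gives

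$$\int\log(1-b^2x)\,d\mu_{n,t}=\frac Np\big(U_{\nu_{n,b}}(-t)-U_{\nu_{n,0}}(-t)\big).$$

By (2.2) and (2.4), almost surely $\int\log(1-b^2x)\,d(\mu_{n,t}-\mu_{n,t}^0)\to0$ for all rational $b\in[0,1)$. Expanding in powers of $b^2$ shows that every limit point of $\mu_{n,t}-\mu^0_{n,t}$ has all moments zero. Thus, with $d_1$ the Wasserstein distance on $[0,1]$,

$$d_1(\mu_{n,t},\mu_{n,t}^0)\to0\quad\text{a.s.}\tag{2.8}$$

Singular values satisfy Mirsky's inequality $\sum_i(s_i(\mathbf C_t)-s_i(\mathbf C_0))^2\le\|\mathbf C_t-\mathbf C_0\|_F^2$. Together with $1-\sqrt{x/(x+t)}\le t/(x+t)$, it gives

$$d_1(\mu_{n,t},\mu_n)^2\le\frac8p\big(\|\mathbf F_{tx}-\mathbf F_{0x}\|_F^2+\|\mathbf F_{ty}-\mathbf F_{0y}\|_F^2\big)\le\frac{8N}p\int\frac{t^2}{(x+t)^2}\,d\nu_{n,0}.$$

By (2.2) and Lemma 2, $\nu_{n,0}$ converges almost surely to a law supported away from zero. Hence $\limsup_n d_1(\mu_{n,t},\mu_n)\le Mt$, with $M$ independent of $t$. The same holds for the independent pair. Combining this with (2.8) and letting $t\to0$ gives $d_1(\mu_n,\mu_n^0)\to0$ almost surely. Lemma 1 completes the proof. $\square$

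# 3 Proof of Theorem 2

Clearly (ii) implies (i). Step 1 introduces the couplings used in all our Gaussian examples. Step 2 shows that (i) implies (iii), and Steps 3 and 4 show that (iii) implies (ii). We take $n$ large, so that $p+q\le n$; for the remaining $n$ one may use independent matrices.

## 3.1 Step 1: Couplings with prescribed coefficients

A *uniform frame* is a uniformly distributed matrix with orthonormal columns. We use the following consequence of the polar decomposition. If a $k\times r$ matrix $\mathbf Z$, with $k\le r$, has a law invariant under right multiplication by orthogonal matrices, then

$$\mathbf Z\overset d=(\mathbf Z\mathbf Z^T)^{1/2}\boldsymbol\Theta^T,\tag{3.1}$$

where $\boldsymbol\Theta$ is an independent uniform $r\times k$ frame.

Let $\lambda$ be a random vector in $[0,1]^p$. Let $\mathbf E$ be the $q\times n$ matrix with rows $\mathbf e_1^T,\dots,\mathbf e_q^T$, and let $\mathbf F_\lambda$ be the $p\times n$ matrix with rows $\sqrt{\lambda_i}\,\mathbf e_i^T+\sqrt{1-\lambda_i}\,\mathbf e_{q+i}^T$. Define

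$$\mathbf X=\mathbf W_1^{1/2}\mathbf O_1\mathbf F_\lambda\mathbf O,\qquad\mathbf Y=\mathbf W_2^{1/2}\mathbf O_2\mathbf E\,\mathbf O.\tag{3.2}$$

Here $\mathbf O_1,\mathbf O_2,\mathbf O$ are Haar orthogonal matrices, and $\mathbf W_1,\mathbf W_2$ are standard Wishart matrices with $n$ degrees of freedom. These five matrices and $\lambda$ are independent. By (3.1), this is a Gaussian coupling. Its squared canonical correlation coefficients are the $\lambda_i$.

If $\lambda$ is distributed as the vector $\lambda^0$ of an independent Gaussian pair, then (3.2) is an independent pair. To see this, apply (3.1) to $\mathbf X^0$ and $\mathbf Y^0$. The product of the two frames is invariant on both sides and has singular values $\sqrt{\lambda_i^0}$. The Gram matrix of all $p+q$ rows therefore has the same law in both models, and (3.1) applies once more.

For $k\le p$ put $\mathbf T_k(\lambda)=\boldsymbol\Theta^T\operatorname{diag}(\lambda)\boldsymbol\Theta$, with $\boldsymbol\Theta$ an independent uniform frame with $k$ columns. Let $\tilde\lambda\in[0,1]^q$ be $\lambda$ followed by $q-p$ zeros. We claim that the coupling (3.2) satisfies

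$$\Delta_{k,q}\le d_{TV}\big(\mathbf T_k(\lambda),\mathbf T_k(\lambda^0)\big),\qquad\Delta_{p,k}\le d_{TV}\big(\mathbf T_k(\tilde\lambda),\mathbf T_k(\tilde\lambda^0)\big).\tag{3.3}$$

Apply (3.1) first to $\mathbf A\mathbf W_1^{1/2}\mathbf O_1$ and then to $\boldsymbol\Theta^T[\operatorname{diag}(\sqrt\lambda),0]\mathbf O_2^T$. This shows that the blocks of the Gram matrix of the rows of $(\mathbf A\mathbf X,\mathbf Y)$ are jointly distributed as

$$\mathbf A\mathbf W_1\mathbf A^T,\qquad\mathbf W_2,\qquad(\mathbf A\mathbf W_1\mathbf A^T)^{1/2}\,\mathbf T_k(\lambda)^{1/2}\,\boldsymbol\Theta'^T\mathbf W_2^{1/2},$$

where $\boldsymbol\Theta'$ is another independent uniform frame. By (3.1), the law of $(\mathbf A\mathbf X,\mathbf Y)$ is the image of the law of $\mathbf T_k(\lambda)$ under a fixed Markov kernel. This proves the first bound in (3.3). Exchanging the two matrices proves the second.

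For $k=1$ and i.i.d. standard normal $g_i$, we can write

$$T(\lambda):=\mathbf T_1(\lambda)=\frac{\sum_{i\le p}\lambda_ig_i^2}{\sum_{i\le p}g_i^2}.$$

The variable $T(\lambda^0)$ is the squared length of the projection of a uniform unit vector of $\mathbb R^n$ onto an independent $q$-dimensional subspace. It therefore has the $\mathrm{Beta}(q/2,(n-q)/2)$ density. With $\gamma=q/n$, Stirling's formula puts this density in the form

$$\beta_n(t)=\frac{\kappa_n}{t(1-t)}\,e^{-nd(\gamma,t)/2},\qquad\kappa_n\sim\sqrt{n\gamma(1-\gamma)/(4\pi)}.\tag{3.4}$$

Also, $T(\tilde\lambda)$ is $T(\lambda)$ times the independent factor $\sum_{i\le p}g_i^2/\sum_{i\le q}g_i^2$. Hence (3.3) gives

$$T(\lambda)\text{ has density }\beta_n\quad\Longrightarrow\quad\Delta_{1,q}=\Delta_{p,1}=0.\tag{3.5}$$

For example, take $\lambda=(\xi,\dots,\xi)$ with $\xi$ of density $\beta_n$. Then all canonical correlation coefficients are equal, although each combination of rows of either matrix is independent of the other matrix.

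## 3.2 Step 2: Necessity of the entropy inequality

Assume (i). The coupling need not have the form (3.2). Put $\omega=\omega_x\omega_y$, where $\omega_x=\det(\mathbf X\mathbf X^T)^{-1/2}$ and $\omega_y=\det(\mathbf Y\mathbf Y^T)^{-1/2}$. For integers $j\ge0$, a change of variables to the two row spaces gives

$$\iint e^{-(|\mathbf X^T\mathbf a|^2+|\mathbf Y^T\mathbf c|^2)/2}\cos^{2j}\angle(\mathbf X^T\mathbf a,\mathbf Y^T\mathbf c)\,d\mathbf a\,d\mathbf c=(2\pi)^{N/2}\,\omega\,E\big[T(\lambda)^j\mid\mathbf X,\mathbf Y\big]\,EZ^j,$$

where $Z\sim\mathrm{Beta}(1/2,(q-1)/2)$. Since $\Delta_{1,1}=0$, the left side has the same expectation as for the independent pair. For that pair, $\omega^0$ is independent of $\lambda^0$. Finite measures on $[0,1]$ are determined by their moments, so for every interval $J$,

$$E\big[\omega\,1_{\{T(\lambda)\in J\}}\big]=E\omega_x\,E\omega_y\int_J\beta_n .$$

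The determinant $\det(\mathbf X\mathbf X^T)$ is a product of independent $\chi_r^2$ variables, $n-p<r\le n$. Therefore

$$E\omega_x\,E\omega_x^{-1}\le\prod_{r=n-p+1}^n\Big(\frac r{r-2}\Big)^{1/2}\le M,$$

and similarly for $\omega_y$. By Markov's inequality, the event $\Omega_n=\{\omega\ge n^{-2}E\omega_xE\omega_y\}$ has probability tending to one. We obtain

$$P\big(\Omega_n\cap\{T(\lambda)\in J\}\big)\le n^2\int_J\beta_n.\tag{3.6}$$

Take $h$ as in (iii) and extend it to a positive continuous function on $[0,1]$. Set $t=\int xh\,d\mu$ and $J=[t-\varepsilon,t+\varepsilon]\cap[0,1]$. Consider any nonrandom vectors $\lambda$ whose empirical distributions tend to $\mu$. Let $Q$ be the law under which the $g_i$ are independent $N(0,h(\lambda_i))$. By Chebyshev's inequality, in $Q$-probability,

$$T(\lambda)\to t,\qquad\frac1p\log\frac{dP}{dQ}=\frac1{2p}\sum_i\Big(\log h(\lambda_i)+\frac{g_i^2}{h(\lambda_i)}-g_i^2\Big)\to\frac12\int\log h\,d\mu .$$

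Thus $P(T(\lambda)\in J)\ge\exp\big(\frac p2\int\log h\,d\mu-o(n)\big)$.

Choose $\varepsilon_n\to0$ with $P(L(\mu_n,\mu)\le\varepsilon_n)\to1$. The lower bound just proved is uniform on this event, since the nonrandom sequence was arbitrary. Inserting it in (3.6) and using (3.4) gives

$$c_1\int\log h\,d\mu\le-\inf_{s\in J}d(c_2,s).$$

Letting $\varepsilon\to0$ proves (1.2).

## 3.3 Step 3: A tail bound

Now assume (iii). Taking $h=1$ shows that $\mu$ has mean $c_2$. Let $\ell_i$ be the average of the quantile function of $\mu$ over $((i-1)/p,i/p)$. The empirical distribution of $\ell=(\ell_1,\dots,\ell_p)$ has mean $c_2$ and tends to $\mu$. We claim that

$$P(T(\ell)>t)\le\exp\Big(-\frac p{2c_1}d(c_2,t)\Big),\qquad c_2<t<1.\tag{3.7}$$

The reflection $x\mapsto1-x$ then gives the same bound for $P(T(\ell)<t)$ when $0<t<c_2$.

Let $x_+$ be the largest point of the support of $\mu$. If $t\ge x_+$, the probability in (3.7) is zero. Otherwise, for $0\le s<s_*=1/(x_+-t)$, put

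$$h_s(x)=\frac1{1+s(t-x)},\qquad\varphi(s)=-\int\log h_s\,d\mu .$$

Markov's inequality for $\exp(\frac s2\sum_i(\ell_i-t)g_i^2)$, followed by Jensen's inequality on each quantile interval, gives

$$P(T(\ell)>t)\le\prod_i\big(1+s(t-\ell_i)\big)^{-1/2}\le e^{-p\varphi(s)/2}.$$

It remains to show that $c_1\sup_s\varphi(s)\ge d(c_2,t)$. The function $\varphi$ is concave, and

$$\varphi'(s)=\int(t-x)h_s\,d\mu,\qquad\int h_s\,d\mu=1-s\varphi'(s),\qquad\varphi'(0)=t-c_2>0 .$$

If $\varphi'(s)=0$ for some $s$, apply (1.2) to $h_s$.

Otherwise $0<\varphi'\le1$ on $[0,s_*)$. Choose a continuous $\psi\ge0$ with $\int\psi\,d\mu=1$ and with $x'=\int x\psi\,d\mu$ arbitrarily close to $x_+$. The function $h=h_s+s\varphi'(s)\psi$ satisfies

$$\int h\,d\mu=1,\qquad-\int\log h\,d\mu\le\varphi(s),\qquad t-\int xh\,d\mu=\varphi'(s)\big(1-s(x'-t)\big).$$

The last expression tends to zero as $s\to s_*$ and $x'\to x_+$. Applying (1.2) to $h$ proves (3.7).

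By Lyapunov's central limit theorem, $\sqrt n(T(\ell)-c_2)$ converges in law to $N(0,\tau^2)$, where $\tau^2=2\operatorname{Var}(\mu)/c_1$. Put $\sigma^2=2c_2(1-c_2)$. Taking $t=c_2+y/\sqrt n$ in (3.7) bounds the limiting tail by $e^{-y^2/(2\sigma^2)}$ for every $y>0$. Hence $\tau^2\le\sigma^2$.

## 3.4 Step 4: From the tail bound to exact independence

Fix $\rho\in(0,1)$. Let $\zeta$ be an independent random variable whose density $\psi$ is continuous, compactly supported, and at most $\rho^{-1}$ times the $N(0,\sigma^2-\rho^2\tau^2)$ density. Define

$$\lambda_i^*=\gamma+\rho(\ell_i-c_2)+\zeta/\sqrt n .$$

These numbers lie in $(0,1)$ for large $n$. The variable $\sqrt n(T(\lambda^*)-\gamma)$ has density

$$f_n(y)=E\,\psi\big(y-\rho\sqrt n\,(T(\ell)-c_2)\big).$$

Let $b_n(y)=n^{-1/2}\beta_n(\gamma+y/\sqrt n)$. We show that, for large $n$,

$$f_n(y)\le\rho^{-2}b_n(y)\quad\text{for all }y.\tag{3.8}$$

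The functions $f_n$ are equicontinuous. They converge locally uniformly to a function bounded by $\rho^{-1}$ times the $N(0,\sigma^2)$ density. By (3.4), $b_n$ converges locally uniformly to that density. This proves (3.8) on any fixed interval $[-R,R]$.

For the tails, fix $\rho'\in(\rho,1)$ and write $x=y/\sqrt n$. Since $\zeta$ is bounded, for $R$ large and $y>R$ we have

$$f_n(y)\le\|\psi\|_\infty\,P\big(T(\ell)>c_2+x/\rho'\big).$$

The corresponding bound holds for $y<-R$. So, for $|y|>R$, $f_n(y)$ vanishes unless $x\in I=[-\rho'c_2,\rho'(1-c_2)]$. On $I$, convexity gives $d(c_2,c_2+x/\rho')\ge d(c_2,c_2+x)/\rho'$. Moreover, $d(c,c+x)/x^2$ extends to a positive continuous function of $(c,x)$ for $c$ near $c_2$ and $x\in I$. By (3.4) and (3.7), uniformly for $x\in I$ and $|y|>R$,

$$\frac{f_n(y)}{b_n(y)}\le M\exp\Big(-\frac n2\Big(\frac1{\rho'}-1+o(1)\Big)d(c_2,c_2+x)\Big)\le Me^{-\delta y^2},$$

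where $M$ and $\delta>0$ do not depend on $R$. Enlarging $R$ completes the proof of (3.8).

Let $\beta_n^*$ be the density of $T(\lambda^*)$. By (3.8), $(\beta_n-\rho^2\beta_n^*)/(1-\rho^2)$ is a probability density on $(0,1)$. Let $\xi$ have this density, and set

$$\lambda=\begin{cases}\lambda^*&\text{with probability }\rho^2,\\(\xi,\dots,\xi)&\text{with probability }1-\rho^2.\end{cases}$$

Then $T(\lambda)$ has density exactly $\beta_n$. By (3.5), the coupling (3.2) has $\Delta_{1,q}=\Delta_{p,1}=0$. With probability at least $\rho^2$, it satisfies $d_1(\mu_n,\mu)\le1-\rho+o(1)$. Letting $\rho=\rho_n\to1$ sufficiently slowly proves (ii). $\square$

# 4 Proof of Theorem 3

## 4.1 Step 1: Errors smaller than every power

Fix $b$ and use the notation of Section 2. Let $\mathbf g_1,\mathbf g_2$ be independent standard normal vectors in $\mathbb R^N$, independent of the data, and put $\xi_r=\mathbf g_r^T\mathbf K\mathbf g_r$. By (2.1), the laws of $(\xi_1,\xi_2)$ and $(\xi_1^0,\xi_2^0)$ are within $\Delta_{2,2}$ in total variation.

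Given the data, $\xi_1$ and $\xi_2$ are independent, with cumulants $a_j=2^{j-1}(j-1)!\operatorname{tr}\mathbf K^j$. Let $\bar a_j=Ea_j^0=O(n)$. Define polynomials $\pi_j$ by the formal series

$$\sum_{j\ge0}\pi_j(x)s^j=\exp\Big(sx-\sum_{j\ge1}\bar a_js^j/j!\Big).$$

The conditional means $H_j=E[\pi_j(\xi_1)\mid\mathbf X,\mathbf Y]$ satisfy

$$\sum_{j\ge0}H_js^j=\exp\Big(\sum_{j\ge1}(a_j-\bar a_j)s^j/j!\Big),\qquad EH_j^2=E\,\pi_j(\xi_1)\pi_j(\xi_2).\tag{4.1}$$

We have $0\le\xi_r\le|\mathbf g_r|^2(\operatorname{tr}\mathbf S_x+\operatorname{tr}\mathbf S_y)$. Under every Gaussian coupling, the second moment of $\pi_j(\xi_1)\pi_j(\xi_2)$ is therefore bounded by a fixed power of $n$. The Cauchy–Schwarz inequality gives

$$|EH_j^2-E(H_j^0)^2|\le n^{M_j}\Delta_{2,2}^{1/2}\to0 .$$

As a function of the entries, $\operatorname{tr}(\mathbf K^0)^j$ has gradient of length at most $M_j\big((\|\mathbf X^0\|+\|\mathbf Y^0\|)/\sqrt n\big)^{2j-1}$. By Lemma 5, every moment of $a_j^0-\bar a_j$ is bounded in $n$. So $E(H_j^0)^2=O(1)$, and hence $H_j=O_P(1)$. Taking the formal logarithm in (4.1) gives

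$$\operatorname{tr}\mathbf K^j-E\operatorname{tr}(\mathbf K^0)^j=O_P(1)\quad\text{for every }j .$$

Lemma 5 and $\mathbf K_b\le2\mathbf K_0$ also give $\limsup_nE\|\mathbf K^0\|^j\le8^j$. The method of moments, applied along subsequences where $\bar\nu_n$ converges, now yields (2.2) in probability. Every subsequence has a further subsequence along which (2.2) holds almost surely for all rational $b$. Section 2.4 then proves part (i).

## 4.2 Step 2: Comparing compressions with matching moments

Let $x,x'\in[0,1]^p$ have the same power sums of orders $1,\dots,m$, and common empirical variance at least $v_0>0$. We claim that, uniformly over such pairs,

$$d_{TV}\big(\mathbf T_k(x),\mathbf T_k(x')\big)=O\big(p^{-(m-1)/2+\varepsilon}\big).\tag{4.2}$$

Let $\mathbf g_1,\dots,\mathbf g_p$ be independent standard normal vectors in $\mathbb R^k$, and let $\mathbf G$ have rows $\mathbf g_j^T$. Since $\mathbf G(\mathbf G^T\mathbf G)^{-1/2}$ is a uniform frame, $\mathbf T_k(x)$ is a fixed function of $(\sum_j\mathbf g_j\mathbf g_j^T,\sum_jx_j\mathbf g_j\mathbf g_j^T)$. As $\sum_jx_j=\sum_jx_j'$, it suffices to compare $\mathbf Z_x$ and $\mathbf Z_{x'}$, where

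$$\mathbf Z_x=p^{-1/2}\sum_j\big(\mathbf g_j\mathbf g_j^T-\mathbf I,\ x_j(\mathbf g_j\mathbf g_j^T-\mathbf I)\big).$$

At a pair $(\mathbf U,\mathbf V)$ of real symmetric $k\times k$ matrices, the characteristic function of $\mathbf Z_x$ is

$$\chi_x=\prod_j\Phi\Big(\frac{\mathbf U+x_j\mathbf V}{\sqrt p}\Big),\qquad\Phi(\mathbf S)=e^{-i\operatorname{tr}\mathbf S}\det(\mathbf I-2i\mathbf S)^{-1/2}.$$

Put $r^2=\|\mathbf U\|_F^2+\|\mathbf V\|_F^2$. The numbers $\|\mathbf U+x_j\mathbf V\|_F^2$ are at most $2r^2$, and their average is at least $v_0r^2/2$. Since $|\Phi(\mathbf S)|\le(1+4\|\mathbf S\|_F^2)^{-1/4}$, concavity of the logarithm gives

$$|\chi_x|,\ |\chi_{x'}|\le(1+8r^2/p)^{-v_0p/16}.$$

We have $\|(\mathbf I-2i\mathbf S)^{-1}\|\le1$ for real symmetric $\mathbf S$. For the continuous branch of the logarithm, the derivative of order $m+1$ of $s\mapsto\log\Phi((\mathbf U+s\mathbf V)/\sqrt p)$ is therefore bounded by $M(r/\sqrt p)^{m+1}$. The Taylor terms of order at most $m$ cancel when we compare the sums over $x_j$ and $x_j'$. Using $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$, we obtain

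$$|\chi_x-\chi_{x'}|\le Mp^{-(m-1)/2}\,r^{m+1}(1+8r^2/p)^{-v_0p/16}.$$

The last factor decreases in $p$, and the right side is integrable once $p$ is large. By Fourier inversion, the densities of $\mathbf Z_x$ and $\mathbf Z_{x'}$ differ uniformly by $O(p^{-(m-1)/2})$. Both vectors lie in a space of fixed dimension, and each of their moments is bounded in $p$. Outside the centered ball of volume $p^\varepsilon$, both thus have mass $O(p^{-D})$ for every $D$. This proves (4.2).

## 4.3 Step 3: The example

Given $\lambda^0$, let $\lambda$ maximize $\sum_ix_i^{m+1}$ over the compact set

$$\Big\{x\in[0,1]^p:\ \sum_ix_i^j=\sum_i(\lambda_i^0)^j,\ \ 1\le j\le m\Big\}.$$

For a measurable choice, take the lexicographically smallest maximizer. Suppose that $m+1$ of its coordinates had distinct values in $(0,1)$. In those coordinates, the Jacobian of the first $m+1$ power sums is a nonzero multiple of a Vandermonde determinant. We could then increase the last power sum while fixing the others, a contradiction. So $\lambda$ has at most $m+2$ distinct values.

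Let $\mathbf P_x,\mathbf P_y$ be the projections onto the row spaces of $\mathbf X^0,\mathbf Y^0$. Replacing one row changes the corresponding projection by at most $2$ in trace norm. It thus changes $\sum_i(\lambda_i^0)^j=\operatorname{tr}(\mathbf P_x\mathbf P_y)^j$ by at most $2j$. By Lemmas 1 and 6, the empirical variance of $\lambda^0$ exceeds $v_0=\operatorname{Var}(\mu_W)/2$, except with exponentially small probability. When it does, the empirical variance of $\tilde\lambda^0$ exceeds $pv_0/q$.

Use the coupling (3.2) with this $\lambda$. Conditionally on $\lambda^0$, apply (4.2) to $(\lambda,\lambda^0)$ and to $(\tilde\lambda,\tilde\lambda^0)$. Then (3.3) gives the asserted bound on $\Delta_{k,q}+\Delta_{p,k}$. Finally, $\mu_n$ has an atom of mass at least $1/(m+2)$, whereas $\mu_W$ has no atoms when $c_1+c_2<1$. This gives the bound on the Kolmogorov distance and proves part (ii). $\square$

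# 5 Conclusion

Under finite second moments, the theorem of Yang and Pan needs only the independence of two-dimensional projections. For Gaussian entries with $c_1+c_2<1$, dimension two is the exact threshold, the required accuracy is superpolynomial, and (1.2) describes every nonrandom limit that is possible in dimension one. Two questions remain open here: the accuracy required for other entry laws, and the effect of assuming exact independence only for fixed-size sets of the original variables.

# 6 Appendix

**Lemma 1** (Theorem 1 of Yang and Pan (2012)). *Under (a)–(c), if $\mathbf X$ and $\mathbf Y$ are independent, then $\mu_n\to\mu_W$ almost surely.*

**Lemma 2** (Theorem 3.6 of Bai and Silverstein (2010)). *Under (a) and (c), the ESD of $\mathbf S_x$ converges almost surely to the Marčenko–Pastur law, which is supported on $[(1-\sqrt{c_1})^2,(1+\sqrt{c_1})^2]$. The analogous statement holds for $\mathbf S_y$ under (b) and (c).*

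**Lemma 3** (Lemma 2.6 of Silverstein and Bai (1995)). *For a real symmetric $\mathbf C$, a real vector $\mathbf r$ and $\Im z=v>0$,*

$$|\operatorname{tr}(\mathbf C+\mathbf r\mathbf r^T-z)^{-1}-\operatorname{tr}(\mathbf C-z)^{-1}|\le1/v .$$

**Lemma 4** (standard; compare Yaskov (2015)). *Let $\mathbf x$ and $\mathbf y$ be independent columns as in (a) and (b). Uniformly over nonrandom complex matrices of the appropriate size with $\|\mathbf C\|\le1$,*

$$E|\mathbf x^T\mathbf C\mathbf x-\operatorname{tr}\mathbf C|=o(p),\qquad E|\mathbf x^T\mathbf C\mathbf y|\le\sqrt p .$$

*Proof.* The second bound follows from $E|\mathbf x^T\mathbf C\mathbf y|^2=\|\mathbf C\|_F^2$. For the first, truncate the coordinates of $\mathbf x$ at level $R$ and center them, obtaining $\mathbf x'$. The coordinates of $\mathbf x-\mathbf x'$ have variance $s_R^2$, which tends to zero as $R\to\infty$. We have $\operatorname{Var}(\mathbf x'^T\mathbf C\mathbf x')\le M_Rp$ and $E|\mathbf x^T\mathbf C\mathbf x-\mathbf x'^T\mathbf C\mathbf x'|\le2s_Rp$. The quantity in question is thus at most $\sqrt{M_Rp}+4s_Rp$. $\square$

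**Lemma 5** (Pisier (1986); Davidson and Szarek (2001)). *For a standard normal vector $\mathbf g$, a polynomial $f$ and $r\ge1$,*

$$E|f(\mathbf g)-Ef(\mathbf g)|^r\le M_r\,E|\nabla f(\mathbf g)|^r,$$

*with $M_r$ independent of the dimension. A standard Gaussian $p\times n$ matrix satisfies $P(\|\mathbf X\|>\sqrt p+\sqrt n+s)\le e^{-s^2/2}$ for $s>0$.*

**Lemma 6** (McDiarmid (1989)). *If a function $f$ of $N$ independent arguments changes by at most $c$ when one argument is replaced, then $P(|f-Ef|\ge s)\le2e^{-2s^2/(Nc^2)}$.*
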